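# Simultaneous estimation of cluster indices: minimax rates for linear filters and Lipschitz functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large deviation index, the ruin index and, for non-negative series, the extremal index are three values of one function of a linear filter. We show that this function cannot be estimated uniformly at any polynomial rate. We consider univariate series with tail index $\alpha$, extremogram $O(e^{-\lambda|j|})$, geometric $\beta$-mixing and a polynomial second order condition. If the constants in these conditions are not too restrictive, the minimax risk is $\exp\{-2(\alpha\wedge1)\sqrt{(\lambda/\alpha)\log n}\}$ up to powers of $\log n$. For Lipschitz cluster functionals the factor $2$ becomes $\sqrt2$. A suitably tuned sliding blocks estimator attains both rates. For positive stochastic recurrence equations, under moment, density and mixing conditions, we find the exact constant in the exponent for blocks estimators (for filters, when $\alpha\ge1$).

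## 1 Introduction

Let $\{X_j,j\in\mathbb Z\}$ be a real-valued, stationary, regularly varying time series with tail index $\alpha$ and cluster measure $\nu^*$. Each shift-invariant functional $H$ defines a cluster index $\nu^*(H)$. Cissokho and Kulik [CK1] estimate it by

$$\widehat\mu_n(H)=\frac1{r_nk_n}\sum_{i=0}^{n-r_n}H\big(X_{i+1,i+r_n}/|X|_{(n:n-k_n)}\big),\tag{1.1}$$

where $|X|_{(n:n-k_n)}$ is the $(k_n+1)$th largest of $|X_1|,\dots,|X_n|$. For a fixed $H$ they prove asymptotic normality at the rate $\sqrt{k_n}$.

Three of their examples belong to one family. For a filter $a\in[-1,1]^{\mathbb Z}$ put

$$K_a(x)=\sup_{t\in\mathbb Z}\Big(\sum_ja_jx_{t+j}\Big)_+,\qquad\theta(a)=\nu^*(K_a>1).\tag{1.2}$$

Then $\theta(a)$ is:

- the extremal index of a non-negative series if $a_j=1\{j=0\}$;
- the large deviation index if $a_j\equiv1$;
- the ruin index if $a_j=1\{j\le0\}$.

Other filters describe large moving sums, increments or discounted losses. If the filter is to be chosen after seeing the data, one needs to estimate the whole function $\theta$. Similarly, estimating $\nu^*$ as a measure requires a bound that is uniform over Lipschitz functionals.

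Uniform central limit theorems are available for classes with small entropy [DR, DN, DJN]. Later work treats runs estimators [CK2], unbounded functionals [ChK] and $\ell^p$-blocks [BW]. We know of no uniform rate, and no lower bound, for either of the two classes above.

Our aim is to determine these rates. Section 2 introduces a class of series with short memory and polynomially small bias, on which each single index can be estimated at a polynomial rate. The main result is Theorem 3.1: no estimator has a uniform error smaller than $\exp(-c\sqrt{\log n})$, up to a logarithmic factor, with an explicit $c$. Theorem 3.2 shows that (1.1) attains the same $c$. Theorem 3.3 shows that blocks estimators are similarly slow for a fixed stochastic recurrence equation, such as a GARCH volatility, and identifies the constant.

The conclusion for filters is the least expected, since each filter is linear. The reason is the supremum over $t$ in (1.2), which lets one long filter imitate a maximum of many linear forms. Filters of length $n^{1-\delta}$ still allow a polynomial rate, while filters of length $n$ already give the lower bound. Section 4 compares these results with earlier work, and Section 5 contains the proofs.

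## 2 Preliminaries

### 2.1 Notation

For $x\in\mathbb R^{\mathbb Z}$ write $x_{i,j}=(x_i,\dots,x_j)$, $x^*=\sup_j|x_j|$ and $\|x\|_1=\sum_j|x_j|$. Finite vectors are padded with zeros. We write $\nu^*(f;E)=\int_Ef\,d\nu^*$ and

$$\gamma=\alpha\wedge1.$$

Positive constants $c,C$ may change from line to line and depend only on the fixed parameters. A filter has length at most $l$ if it vanishes outside $l$ consecutive integers. We set (1.1) to zero if the order statistic is zero.

### 2.2 Classes of functions

- $\mathcal H_1$ consists of the shift-invariant functionals $H$, on sequences tending to zero, such that $|H|\le1$, $|H(x)-H(y)|\le(x-y)^*$, and $H(x)=0$ when $x^*\le1$.
- $\mathcal H_2$ consists of the indicators $1\{K_a>1\}$, $a\in[-1,1]^{\mathbb Z}$, defined on $\ell_1$.

They are subsets of the classes $\mathcal A$ and $\mathcal B$ of [CK1], respectively. An estimator is any family of statistics $\widehat\nu(H)$ computed from $X_1,\dots,X_n$. For $\sigma\in\{1,2\}$ its loss is

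$$\|\widehat\nu-\nu^*\|_{\mathcal H_\sigma}=\sup_{H\in\mathcal H_\sigma}|\widehat\nu(H)-\nu^*(H)|.$$

### 2.3 Tail process and cluster measure

The following facts are from [BS], [PS] and [KS, Chapter 5]. The tail process $Y$ is the limit in law of $X/u$ given $|X_0|>u$. Suppose that $Y_j\to0$ as $|j|\to\infty$, which holds if $\sum_j\mathbb P(|Y_j|>1)<\infty$. Let $\vartheta$ be the probability that $|Y|$ first attains its maximum at time $0$, and let $Q$ have the law of $Y/Y^*$ given this event. Then $|Q_0|=Q^*=1$ and

$$\nu^*(H)=\vartheta\int_0^\infty\mathbb E[H(zQ)]\,\alpha z^{-\alpha-1}dz.$$

In particular, $\nu^*(K>s)=s^{-\alpha}\vartheta\,\mathbb E[K(Q)^\alpha]$ if $K\ge0$ is $1$-homogeneous.

For bounded continuous $f$ on $\mathbb R^r$ vanishing near zero,

$$\lim_{u\to\infty}\frac{\mathbb Ef(X_{1,r}/u)}{\mathbb P(|X_0|>u)}=\nu_r(f):=\sum_{t\in\mathbb Z}\int f(x_{t+1,t+r})\,\nu^*(dx).\tag{2.1}$$

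Consequently the extremogram satisfies

$$\mathbb P(|Y_j|>1)=\sum_t\nu^*(|x_t|>1,|x_{t+j}|>1)\ge\vartheta\,\mathbb E|Q_j|^\alpha.\tag{2.2}$$

### 2.4 A class of time series

**Definition 2.1.** The class $\mathcal P=\mathcal P(\alpha,\lambda,\rho,L)$ consists of the stationary, regularly varying series with tail index $\alpha$ that satisfy the following conditions.

- **(E)** $\mathbb P(|Y_j|>1)\le Le^{-\lambda|j|}$ for all $j$.
- **(M)** The $\beta$-mixing coefficients satisfy $\beta_j\le Le^{-\rho j}$.
- **(R)** There is $c_X\in[1/L,L]$ such that
$$|u^\alpha\,\mathbb Ef(X_{1,r}/u)-c_X\nu_r(f)|\le Lr^Lu^{-\rho}$$
for all $r\ge1$, $u\ge1$ and all $f:\mathbb R^r\to[-1,1]$ that are $1$-Lipschitz for the supremum norm and vanish on its unit ball.

These play the roles of the usual anticlustering, mixing and bias conditions.

## 3 Uniform rates for cluster indices

### 3.1 Lower bound

Put

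$$R_{n,\sigma}=\exp\Big\{-\gamma\sqrt{2\sigma(\lambda/\alpha)\log n}\Big\}.$$

**Theorem 3.1.** *Let $\alpha,\lambda>0$ and $0<\rho\le\min(\lambda,\gamma/2)$. There is $L_0=L_0(\alpha,\lambda)$ such that for $L\ge L_0$, $\sigma\in\{1,2\}$ and all large $n$,*

$$\inf_{\widehat\nu}\,\sup_{\mathcal P}\,\mathbb E\|\widehat\nu-\nu^*\|_{\mathcal H_\sigma}\ge\frac{c\,R_{n,\sigma}}{\sqrt{\log n}}.$$

*The bound remains true if $\mathcal P$ is restricted to non-negative, $O(\sqrt{\log n})$-dependent series, and $\mathcal H_2$ to filters of length at most $n$.*

The estimator may use the entire sample and may know $\alpha,\lambda,\rho,L$.

### 3.2 Sliding blocks estimators

**Theorem 3.2.** *Fix $\alpha,\lambda,\rho,L$. Let $\kappa$ be a sufficiently large constant and put $k_n=\lceil nr_n^{-\kappa}\rceil$. The following hold for all large $n$.*

*(i) If $r_n=\lceil\exp(\kappa\sqrt{\log n})\rceil$, then for $\sigma\in\{1,2\}$,*

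$$\sup_{\mathcal P}\mathbb E\|\widehat\mu_n-\nu^*\|_{\mathcal H_\sigma}\le(\log n)^CR_{n,\sigma}.$$

*(ii) Let $\delta\in(0,1)$ and $r_n=\lceil n^{\delta/(4\kappa+4)}\rceil$. Let $\mathcal H$ consist either of one element of $\mathcal H_1\cup\mathcal H_2$, or of all $1\{K_a>1\}$ with $a$ of length at most $n^{1-\delta}$. Then*

$$\sup_{\mathcal P}\mathbb E\sup_{H\in\mathcal H}|\widehat\mu_n(H)-\nu^*(H)|\le Cn^{-c}.$$

Under the assumptions of Theorem 3.1, the logarithm of the minimax risk is therefore

$$-\gamma\sqrt{2\sigma(\lambda/\alpha)\log n}+O(\log\log n).$$

The parameter $\rho$, which controls the bias, does not enter the leading term.

### 3.3 Example: stochastic recurrence equations

Let $X$ be the stationary solution of $X_t=A_tX_{t-1}+B_t$, where $(A_t,B_t)$ are i.i.d. copies of $(A,B)$. Assume:

- **(K)** $A,B>0$; $\mathbb EA^\alpha=1$; $\mathbb E[A^{-\delta}+A^{\alpha+\delta}+B^{\alpha+\delta}]<\infty$ for some $\delta>0$; and $\log A$ has a density in $L^p(\mathbb R)$ for some $p>1$.

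The function $\psi(s)=-\log\mathbb EA^s$ is smooth and strictly concave on $[0,\alpha]$, and it vanishes at both ends. Define

$$I=\min\Big\{\int_E\psi(s)\,ds:\ E\subset[0,\alpha]\text{ has Lebesgue measure }\gamma\Big\}.$$

**Theorem 3.3.** *Assume (K). Let $\sigma=1$, or let $\sigma=2$ and $\alpha\ge1$.*

*(i) Uniformly over all finite measures $\mu$ carried by at most $n$ finitely supported sequences,*

$$\|\mu-\nu^*\|_{\mathcal H_\sigma}\ge\exp\big\{-(2+o(1))\sqrt{\sigma I\log n}\big\}.$$

*(ii) Suppose also that $X$ is geometrically $\beta$-mixing. With the tuning of Theorem 3.2(i) and $\kappa$ large enough,*

$$\mathbb E\|\widehat\mu_n-\nu^*\|_{\mathcal H_\sigma}=\exp\big\{-(2+o(1))\sqrt{\sigma I\log n}\big\}.$$

Part (i) applies to every realization of a sliding or disjoint blocks estimator, however it is tuned. If $k_n$ is a positive power of $n$, then $\sqrt{k_n}\|\widehat\mu_n-\nu^*\|_{\mathcal H_\sigma}\to\infty$, so the central limit theorem of [CK1] has no uniform version over $\mathcal H_\sigma$. Part (i) does not cover estimators that fit the recursion and return a continuous measure.

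**Example 3.4.** If $\log A$ is normal with variance $v$ and mean $-\alpha v/2$, then $\psi(s)=vs(\alpha-s)/2$. Hence $I=v\alpha^3/12$ for $\alpha\le1$, and $I=v(3\alpha-1)/24$ for $\alpha\ge1$.

**Example 3.5.** The squared volatility of a stationary GARCH(1,1) process with Gaussian noise $Z$ has $A=a_1Z^2+b_1$ and $B=a_0$, where $a_0,a_1>0$. It satisfies (K), with any $p\in(1,2)$, and it is geometrically $\beta$-mixing [FZ].

## 4 Comments and extensions

### 4.1 Existing results

**Wasserstein rates.** The closest result is due to Lei [L, Theorem 4.2]. For i.i.d. data in a Hilbert space, under a moment condition on an ellipsoid with axes $e^{-bj}$, he shows that the worst-case Wasserstein error of the empirical measure has order $\exp(-\sqrt{2b\log n})$. For $\alpha\ge1$ this is $R_{n,1}$ with $b=\lambda/\alpha$, so the form of that rate is not new. Here the lower bound covers all estimators based on a time series, and the decay of clusters is controlled only through the extremogram. The filter class and the constant $I$ have no counterpart in [L].

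Minimax Wasserstein bounds for i.i.d. data in metric spaces are given in [SP]. Finite-dimensional spectral measures of factor models, where rates are polynomial, are treated in [ZB].

**Convex functions.** The factor $\sigma=2$ reflects the entropy of convex sets and functions [D, Br]. We need an anisotropic version in growing dimension, and prove it with Minty's parametrization [M]. Expression (5.6) below is the one that gives the entropy numbers of diagonal operators [GKS].

**Random walk excursions.** For $\alpha\le1$, the constant $2\sqrt I$ is the known exponent in the tail of the area under a random walk excursion [DM, PW]. We borrow the linearly decreasing exponential tilt from that problem. For $\alpha>1$ the constant is different, because a middle part of $[0,\alpha]$ is omitted.

### 4.2 Open questions

- Find the power of $\log n$ in the minimax risk.
- Find the constant in Theorem 3.3 for filters when $\alpha<1$. Our upper bound covers this case, but our lower bound does not match it.

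## 5 Proofs

Section 5.1 proves Theorem 3.1. Sections 5.2 and 5.3 reduce the upper bounds to one function $\omega$ of the cluster measure, and Section 5.4 bounds $\omega$ on $\mathcal P$. Sections 5.5–5.7 deal with the recurrence equation.

### 5.1 Proof of Theorem 3.1

**Lemma 5.1.** *Let $W=(W_0,\dots,W_{m+1})$ be random, with $W_0=1$ and $0\le W_j\le\frac18e^{-\lambda(j-1)/\alpha}$ for $j\ge1$. Let $W^{(s)}$, $s\in\mathbb Z$, be i.i.d. copies of $W$. Independently, let $Z_s$ be i.i.d. with $\mathbb P(Z_s>z)=z^{-\alpha}$ for $z\ge1$. For $\rho$ and $L$ as in Theorem 3.1, the series*

$$X_t=\max_sZ_sW^{(s)}_{t-s}$$

*belongs to $\mathcal P$. Moreover, $Q$ has the law of $W$, and $\vartheta\ge c$.*

*Proof.* Put $c_X=\mathbb E\sum_jW_j^\alpha\in[1,C]$ and $U_s=(Z_sW^{(s)}_{t-s})_{1\le t\le r}$. The $U_s$ are independent, $X_{1,r}$ is their coordinatewise maximum, and $\sum_s\mathbb P(U_s^*>z)\le rc_Xz^{-\alpha}$. For $f$ as in (R),

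$$u^\alpha\sum_s\mathbb Ef(U_s/u)=\sum_t\int_0^\infty\mathbb Ef(zW_{t+1,t+r})\,\alpha z^{-\alpha-1}dz$$

and

$$\Big|f(X_{1,r}/u)-\sum_sf(U_s/u)\Big|\le\sum_s1\{U_s^*>u\}\Big(u^{-1/2}+2\cdot1\big\{\max_{s'\ne s}U_{s'}^*>\sqrt u\big\}\Big).$$

The right side has expectation at most $3c_X^2r^2u^{-\alpha-\gamma/2}$. This proves regular variation and (R). Since $W$ has its unique maximum at $0$, it also shows that $Q$ has the law of $W$ and that $\vartheta=1/c_X$.

By (2.2), $\mathbb P(Y_j>1)\le\sum_{i\ge|j|}\mathbb EW_i^\alpha$, which gives (E).

Finally, $X'_t=\max_{s\ge1}Z_sW^{(s)}_{t-s}$ is independent of $(X_t)_{t\le0}$, and $X'_t\ge1$ for $t\ge1$. Hence

$$\beta_j\le2\,\mathbb P(X_t\ne X'_t\text{ for some }t\ge j)\le2\sum_{s\le0}\sum_{t\ge j}\mathbb EW_{t-s}^\alpha\le Ce^{-\lambda j}.\qquad\square$$

**The shapes.** Set

$$w_j=\tfrac18(1-e^{-\lambda/\alpha})e^{-\lambda j/\alpha},\qquad m=\big\lceil\sqrt{2\sigma(\alpha/\lambda)\log(8n)}\big\rceil+1,\qquad\epsilon=w_m.$$

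Then $\sum_{j\ge1}w_j\le1/8$ and $\epsilon^\gamma\ge cR_{n,\sigma}$. Consider the grid in $\prod_{j=1}^m[0,w_j]$ with mesh $w_j^{1-1/\sigma}\epsilon^{1/\sigma}$ in coordinate $j$. Its cardinality is at least

$$\prod_{j=1}^m(w_j/\epsilon)^{1/\sigma}=e^{\lambda m(m-1)/(2\alpha\sigma)}\ge8n.$$

For a grid point $y$ define

$$F(y)=\sum_{j=1}^m\frac{(2w_j-y_j)^2}{4w_j},\qquad W(y)=(1,F(y),y_1,\dots,y_m).$$

We have $0\le F\le1/8$, $\partial_jF\in[-1,-1/2]$, and

$$F(y')-F(y)-\nabla F(y)\cdot(y'-y)=\sum_j\frac{(y_j-y'_j)^2}{4w_j}=:D(y,y').\tag{5.1}$$

Choose $8n$ distinct grid points $y^{i,0},y^{i,1}$, $1\le i\le4n$. For $\xi\in\{0,1\}^{4n}$ apply Lemma 5.1 with $W^{(s)}=W(y^{J_s,\xi_{J_s}})$, where the $J_s$ are i.i.d. and uniform on $\{1,\dots,4n\}$. The series is $(m+1)$-dependent. Denote its cluster measure by $\nu_\xi^*$.

**Lemma 5.2.** *If $\xi$ and $\xi'$ differ in at least $2n$ places, then $\|\nu_\xi^*-\nu_{\xi'}^*\|_{\mathcal H_\sigma}\ge c\epsilon^\gamma/m$. For $\sigma=2$, filters of length at most $n$ suffice.*

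*Proof. Case $\sigma=1$.* Let $\mathcal C$ be the set of all shifts of positive multiples of the shapes used by $\xi'$. The functional

$$H(x)=\min\Big\{1,\ (x^*-1)_+,\ \inf_{v\in\mathcal C}(x-v)^*\Big\}\tag{5.2}$$

belongs to $\mathcal H_1$, and $\nu^*_{\xi'}(H)=0$.

Let $y\ne y'$ be grid points and $t>0$. The distance from $W(y)$ to $tW(y')$ is at least $\max(|1-t|,\epsilon-|1-t|)\ge\epsilon/2$. Its distance to any nontrivial shift of $tW(y')$ is at least $\max(1-t/8,t-1/8)\ge7/8$. Therefore

$$\nu^*_\xi(H)\ge c\int_2^\infty(1\wedge z\epsilon/2)\,\alpha z^{-\alpha-1}dz\ge c\epsilon^\gamma.$$

*Case $\sigma=2$.* Distinct grid points satisfy $D(y,y')\ge\epsilon/4$. Let $\mathcal S$ consist of $\lfloor n/(m+2)\rfloor-1$ grid points used by $\xi$ but not by $\xi'$. Put $b=0$ if $\alpha\le1$, and $b=1/2$ otherwise. To $y\in\mathcal S$ associate the string

$$\big(b+\epsilon/4+F(y)-\nabla F(y)\cdot y,\ \ -1,\ \ \partial_1F(y),\dots,\partial_mF(y)\big).$$

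Its first entry lies in $[0,1]$ and the others lie in $[-1,-1/2]$. Let $a$ consist of $m+1$ entries equal to $-1$, then all these strings, then the single entry $b$. Its length is at most $n$.

Slide $W(y')$ along $a$. Its leading coordinate $1$ meets one of four kinds of entries.

- At the first entry of the string of $y$, the output is $b+\epsilon/4-D(y,y')$, by (5.1).
- At the last entry of $a$, the output is $b$.
- At an entry in $[-1,-1/2]$, the output is negative, since the other coordinates of $W(y')$ sum to at most $1/4$.
- Outside the filter, the output is at most $0$.

Thus $K_a(W(y'))=b+(\epsilon/4)1\{y'\in\mathcal S\}$ for every grid point $y'$. The quantity $\theta(a)-b^\alpha\vartheta$ is therefore zero under $\xi'$. Under $\xi$ it equals

$$\vartheta\,\frac{|\mathcal S|}{4n}\big\{(b+\epsilon/4)^\alpha-b^\alpha\big\}\ge c\epsilon^\gamma/m.$$

Since $\vartheta$ is itself the value of $\theta$ at a filter of length one, the claim follows. $\square$

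**Conclusion.** We use a hypercube argument of Assouad's type. Draw $\xi$ uniformly. The sample involves only the bits $\xi_{J_s}$ with $-m\le s\le n$, and there are at most $2n$ of them. Obtain $\xi'$ by flipping all other bits.

Given $(J_s,Z_s)_s$, this operation is a bijection of the cube that leaves the sample unchanged. So $(\xi,X_{1,n})$ and $(\xi',X_{1,n})$ have the same law. By the triangle inequality and Lemma 5.2,

$$2\,\mathbb E\|\widehat\nu-\nu^*_\xi\|_{\mathcal H_\sigma}\ge\mathbb E\|\nu_\xi^*-\nu^*_{\xi'}\|_{\mathcal H_\sigma}\ge cR_{n,\sigma}/\sqrt{\log n}.\qquad\square$$

### 5.2 Bias and fluctuations of sliding blocks

In Sections 5.2–5.4 all bounds are uniform over $\mathcal P$. Put $\tau_l(x)=\sum_{|j|\ge l}|x_j|$.

**Lemma 5.3.** *For $l\ge0$ and $0<\eta\le1$,*

$$\nu^*(\tau_l>1)\le Ce^{-\lambda l},\qquad\nu^*\big(1\wedge\tau_l;\|x\|_1>\tfrac14\big)\le Ce^{-cl},\qquad\nu^*\big(1\wedge\eta\|x\|_1;\|x\|_1>\tfrac14\big)\le C\eta^{\gamma/2}.$$

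*Proof.* The first quantity equals $\vartheta\,\mathbb E\tau_l(Q)^\alpha$. Apply (2.2) and (E), with subadditivity if $\alpha\le1$ and Minkowski's inequality otherwise. The second quantity is at most $Cs+Cs^{-\alpha}e^{-\lambda l}$ for every $s>0$; take $s=e^{-\lambda l/(1+\alpha)}$. For the third, use $1\wedge t\le t^{\gamma/2}$ and $\nu^*(\|x\|_1>s)\le Cs^{-\alpha}$. $\square$

Write $r=r_n$ and $k=\lceil nr^{-\kappa}\rceil$. Assume that $\kappa$ and then $r$ are large, and that $r^{3\kappa+2}\le n$. Define $u$ by $c_Xu^{-\alpha}=k/n$, so that $u\asymp r^{\kappa/\alpha}$. Let $\widetilde\mu_n$ be (1.1) with $u$ in place of the order statistic.

Let $\mathcal G$ be the class of shift-invariant $G:\ell_1\to[-1,1]$ that are $1$-Lipschitz for $\|\cdot\|_1$ and vanish when $\|x\|_1\le1/4$.

**Lemma 5.4.** *For $G\in\mathcal G$ we have $|\mathbb E\widetilde\mu_n(G)-\nu^*(G)|\le C/r$.*

*Proof.* Apply (R) to $f=G(\cdot/(4r))$ at the level $u/(4r)$. By homogeneity, and since $\kappa$ is large,

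$$|u^\alpha\,\mathbb EG(X_{1,r}/u)-c_X\nu_r(G)|\le Cr^{L+\alpha+\rho}u^{-\rho}\le C.$$

Exactly $r$ of the windows in (2.1) contain $0$. For such a window, let $l$ be the distance from $0$ to its complement. Restricting $x$ to the window changes $G(x)$ by at most $(2\wedge\tau_l)1\{\|x\|_1>1/4\}$. A window at distance $l\ge1$ from $0$ contributes at most $\nu^*(\tau_l>1/4)$.

Each $l$ occurs at most twice in each case, so Lemma 5.3 gives $|\nu_r(G)-r\nu^*(G)|\le C$. Divide by $r$, and note that $(n-r+1)/n=1+O(1/r)$. $\square$

Suppose that a subclass $\mathcal H\subset\mathcal H_\sigma$ is partitioned into cells. For a cell of $\mathcal H_1$, let $H^+$ and $H^-$ be its pointwise supremum and infimum. They belong to $\mathcal H_1$. For a cell of filters, let $K^+$ and $K^-$ be the supremum and infimum of the $K_a$, and put $H^\pm=1\{K^\pm>1\}$. The *width* of the cell is $\nu^*(H^+-H^-)$.

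The functions $K^\pm$ are shift-invariant, $1$-homogeneous and $1$-Lipschitz on $\ell_1$. Homogeneity gives $\nu^*(1\wedge(K^\pm-1)_+)=\nu^*(K^\pm>1)\int_1^2s^{-\alpha}ds$. Hence, for filters,

$$\nu^*(H^+-H^-)\le C\,\nu^*\big(1\wedge(K^+-K^-);\|x\|_1>1\big).\tag{5.3}$$

**Proposition 5.5.** *If $\mathcal H$ has a partition into $N$ cells of width at most $\Delta$, then*

$$\mathbb E\sup_{H\in\mathcal H}|\widehat\mu_n(H)-\nu^*(H)|\le\Delta+Cr^\kappa\sqrt{\log(2N)/n}+Cr^{-\gamma/4}.$$

*Proof.* Put $\eta=r^{-1/2}$ and $\zeta=|X|_{(n:n-k)}/u$.

*The threshold.* Apply (R) in dimension one to $f(y)=z^{-\rho/2}\wedge(|y|-1)_+$. This yields $\mathbb P(|X_0|>z)=c_Xz^{-\alpha}(1+O(z^{-\rho/2}))$. The expected number of exceedances of $(1\pm\eta)u$ is thus $k(1\mp\alpha\eta+o(\eta))$. By (M), its variance is at most $Cn$. Chebyshev's inequality gives

$$\mathbb P(|\zeta-1|>\eta)\le Cn/(\eta k)^2\le Cr^{2\kappa+1}/n.$$

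The loss never exceeds $Cr^\kappa$, so this event contributes at most $C/r$.

*Smoothing.* For each cell there are functionals $G^\pm$, bounded by $3$, such that $c\eta G^\pm\in\mathcal G$ and

$$G^-\le H^-(\cdot/s)\le H^+(\cdot/s)\le G^+\ \text{ for }|s-1|\le\eta,\qquad|\nu^*(G^\pm-H^\pm)|\le C\eta^{\gamma/2}.\tag{5.4}$$

For $\sigma=1$, take $G^\pm=H^\pm\pm2(1\wedge\eta\|x\|_1)(1\wedge(4\|x\|_1-1)_+)$ and use Lemma 5.3. For $\sigma=2$, take $G^\pm=\varphi_\pm(K^\pm)$ and use homogeneity. Here $\varphi_+$ rises linearly from $0$ to $1$ on $[1-2\eta,1-\eta]$, and $\varphi_-$ does so on $[1+\eta,1+2\eta]$.

By Lemma 5.4, the bias of $\widetilde\mu_n(G^\pm)$ is at most $C/(r\eta)=C\eta$. So, by (5.4), on $\{|\zeta-1|\le\eta\}$ the loss is at most

$$\Delta+C\eta^{\gamma/2}+\max_G|\widetilde\mu_n(G)-\mathbb E\widetilde\mu_n(G)|,\tag{5.5}$$

where the maximum is over $2N$ functionals.

*Fluctuations.* Split the sum defining $\widetilde\mu_n$ according to $i$ modulo $2r$. Each part has at least $n/(4r)$ blocks, separated by gaps of length $r$. Berbee's coupling [Be] replaces them by i.i.d. blocks, changing each with probability at most $\beta_r$. Hoeffding's maximal inequality then bounds the expected maximum in (5.5) by

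$$C\frac n{rk}\Big(\sqrt{r\log(2N)/n}+\beta_r\Big).$$

Since $n/k\le r^\kappa$ and $r^\kappa\beta_r\le C/r$, the result follows. $\square$

### 5.3 Partitions of the two classes

The unimodal envelope of $x$ is $\widetilde x_j=\min(x^*_{-\infty,j},x^*_{j,\infty})\ge|x_j|$. Let $\bar x_1\ge\bar x_2\ge\cdots$ be its values in decreasing order. For $T\ge1$ define

$$\epsilon_T(x)=\sup_{m\ge1}\big(e^{-T}\bar x_1\cdots\bar x_m\big)^{1/m},\qquad\omega(T)=\nu^*(1\wedge\epsilon_T;x^*>1).\tag{5.6}$$

The function $\epsilon_T$ is $1$-homogeneous, and

$$\sum_j\log_+(\widetilde x_j/\epsilon)\le T\quad\text{whenever }\epsilon\ge\epsilon_T(x).\tag{5.7}$$

**Lemma 5.6.** *For $T\ge1$ and an integer $M\ge1$, the class $\mathcal H_\sigma$ has a partition with*

$$\log N\le e^{T/\sigma+CM},\qquad\Delta\le CM^{1+\alpha}\omega(T)+Ce^{-cM}.$$

*Proof.* Put $d=2M+1$. Consider the boxes $\prod_{|j|\le M}[-w_j,w_j]$ with $w_j=\epsilon e^{p_j}$. Here $\epsilon\in\{1,e^{-1},\dots,e^{-M}\}$, and $(p_j)$ is a unimodal sequence in $\{0,\dots,2M\}$ with $\sum_jp_j\le T+d$. A unimodal sequence consists of two monotone ones, so there are at most $e^{CM}$ boxes.

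For each functional and each box we record a finite description. A cell consists of the functionals whose descriptions agree on all boxes.

*Case $\sigma=1$.* A box has an $\epsilon$-net with at most $\prod_j3e^{p_j}\le e^{T+CM}$ points. Record $\lfloor H/\epsilon\rfloor$ at these points. This gives the bound on $N$, and $H^+-H^-\le3\epsilon$ on the box.

*Case $\sigma=2$.* On $\mathbb R^d$, the function $K_a$ is the support function of a compact subset of $[-1,1]^d$. For $x$ in the box, choose $g=g(x)$ in this subset with $K_a(x)=g\cdot x$, and put

$$z_j(x)=x_j/\sqrt{w_j}+\sqrt{w_j}\,g_j\in[-2\sqrt{w_j},2\sqrt{w_j}].$$

Cover the range of $z$ by at most $\prod_j5e^{p_j/2}\le e^{T/2+CM}$ cubes of side $\sqrt\epsilon$. For each cube that is hit, select one point $x'$ with $z(x')$ in it, and write $g'=g(x')$. If $z(x)$ lies in the same cube, then

$$0\le K_a(x)-g'\cdot x\le(g-g')\cdot(x-x')\le\tfrac14\sum_j\big(z_j(x)-z_j(x')\big)^2\le d\epsilon/4.$$

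The second inequality uses $(g-g')\cdot x'\le0$, and the third uses $4st\le(s+t)^2$.

Record the selected vectors $g'$, rounded to multiples of $e^{-2M}$. Rounding changes each linear form by at most $d\epsilon$ on the box. This gives the bound on $N$, and $K^+-K^-\le CM\epsilon$ on the box.

*Widths.* Suppose that $x^*\le e^M$ and $\epsilon_T(x)\le1$. Take the smallest admissible $\epsilon\ge\epsilon_T(x)$ and $p_j=\lceil\log_+(\widetilde x_j/\epsilon)\rceil$. By (5.7), $x_{-M,M}$ lies in one of our boxes, with $\epsilon\le e\,\epsilon_T(x)+e^{-M}$. Truncating $x$ to $x_{-M,M}$ changes $H$, or $K_a$, by at most $\tau_M(x)$. Using (5.3) when $\sigma=2$, we get

$$\Delta\le C\,\nu^*\Big(M(1\wedge\epsilon_T)+Me^{-M}+1\wedge\tau_M+1\{x^*>e^M\};\ \|x\|_1>1\Big).$$

By Lemma 5.3, the last three terms contribute $Ce^{-cM}$. If $\|x\|_1>1$, then $\tau_M(x)>1/2$ or $x^*>1/(4M)$. The first event has measure at most $Ce^{-\lambda M}$. On the second, homogeneity gives $\nu^*(1\wedge\epsilon_T;x^*>1/(4M))\le(4M)^\alpha\omega(T)$. $\square$

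### 5.4 Proof of Theorem 3.2

**(i)** Take $M=\lceil C_1\sqrt{\log n}\rceil$, with $C_1$ so large that $e^{-cM}\le r^{-\gamma/4}$. Then take $T=\sigma\log n-C_2\sqrt{\log n}$, with $C_2$ so large that $r^\kappa\sqrt{\log(2N)/n}\le r^{-\gamma/4}$. Proposition 5.5 and Lemma 5.6 yield

$$\mathbb E\|\widehat\mu_n-\nu^*\|_{\mathcal H_\sigma}\le(\log n)^C\omega(T)+Ce^{-\gamma\kappa\sqrt{\log n}/4}.\tag{5.8}$$

If $\bar x_i>1$, the first and last exceedances of $1$ by $|x|$ are at distance at least $i-1$. By (2.2) and (E),

$$\vartheta\,\mathbb E\bar Q_i^\alpha=\nu^*(\bar x_i>1)\le\sum_{j\ge i-1}\mathbb P(|Y_j|>1)\le Ce^{-\lambda i}.$$

Bound the supremum in (5.6) by a sum and apply Hölder's inequality:

$$\nu^*(\epsilon_T>1)=\vartheta\,\mathbb E\epsilon_T(Q)^\alpha\le C\sum_{m\ge1}e^{-\alpha T/m-\lambda m/2}\le C\sqrt T\,e^{-\sqrt{2\alpha\lambda T}}.$$

Consequently

$$\omega(T)\le\int_0^1\min\{1,s^{-\alpha}\nu^*(\epsilon_T>1)\}\,ds\le CT^Ce^{-\gamma\sqrt{2(\lambda/\alpha)T}}.$$

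Since $\sqrt T=\sqrt{\sigma\log n}+O(1)$, the claim follows from (5.8) once $\kappa\ge8\sqrt{\lambda/\alpha}$.

**(ii)** For one functional, use Proposition 5.5 with $N=1$ and $\Delta=0$. Shifting $a$ does not change $K_a$, so filters of length $l\le n^{1-\delta}$ may be assumed to have a common support. Partition them according to the values $\lfloor ra_j\rfloor$. Then $N\le(2r+1)^l$ and $K^+-K^-\le\|x\|_1/r$. By (5.3) and Lemma 5.3, $\Delta\le Cr^{-\gamma/2}$. Proposition 5.5 completes the proof. $\square$

### 5.5 Proof of Theorem 3.3(i)

The spectral tail process is $e^S$, where $S_0=0$ and $(S_j)_{j\ge0}$, $(S_{-j})_{j\ge0}$ are independent random walks [JS]. The forward step has the law of $\log A$. The backward step has the law of $-\log A$ under $A^\alpha d\mathbb P$. Thus $\mathbb Ee^{sS_{\pm1}}=e^{-\psi_\pm(s)}$, where $\psi_+(s)=\psi(s)$ and $\psi_-(s)=\psi(\alpha-s)$. Both walks have negative drift, and

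$$\vartheta\,\mathbb P(Q\in\cdot)=\mathbb P(e^S\in\cdot\,;\ S_j<0\text{ for all }j\ne0).\tag{5.9}$$

The minimum defining $I$ is attained at a sublevel set $\{\psi\le\psi_0\}=[0,s_+]\cup[\alpha-s_-,\alpha]$, with $s_++s_-=\gamma$ and $\psi_\pm(s_\pm)=\psi_0$. For $\alpha\le1$, $s_+$ is the maximizer of $\psi$.

**Lemma 5.7.** *Let $N\to\infty$ and $h=N\psi_0$. There are a constant $c_0>0$, a set $\mathcal J\subset\mathbb Z\setminus\{0\}$ of size $O(N)$, numbers $w_j\in(0,1]$ and an event $E$ with the following properties.*

*(a) $\mathbb P(E)\ge\exp\{\gamma h-2NI-o(N)\}$.*

*(b) On $E$, $S_j\le-c_0$ for all $j\ne0$, and $e^{S_j}\le w_j$ for $j\in\mathcal J$.*

*(c) Uniformly in $y\in\mathbb R^{\mathcal J}$,*

$$\mathbb P\big(E;\ |e^{S_j}-y_j|\le w_j^{1-1/\sigma}e^{-h/\sigma}\text{ for all }j\in\mathcal J\big)\le\exp\{-N^2I/\sigma+o(N^2)\}.$$

*Proof.* We describe the forward walk. The backward walk is treated in the same way. Put $l=\lceil N^{2/3}\rceil$ and $m=\lfloor Ns_+\rfloor$.

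Require the first $l$ steps to lie in a fixed interval $[-c_1,-c_0]$ of positive probability. This has probability $e^{-o(N)}$.

Let $S'_j$, $1\le j\le m$, be the partial sums of the next $m$ steps, and put $t_j=(m-j+1)/N$. Require that

$$|S'_j+N(\psi_0-\psi_+(t_j))|\le N^{3/5},\qquad1\le j\le m.\tag{5.10}$$

Tilt the $j$th of these steps exponentially with parameter $t_j$. The likelihood ratio is $\exp\{N^{-1}\sum_jS'_j+\sum_j\psi_+(t_j)\}$. Under the tilted law, $S'_j$ has mean $-N(\psi_0-\psi_+(t_j))+O(1)$ and variance $O(N)$. By Kolmogorov's inequality, the tilted probability of (5.10) tends to one. Its original probability is therefore

$$\exp\Big\{Ns_+\psi_0-2N\int_0^{s_+}\psi_+(s)\,ds+o(N)\Big\}.$$

Finally, require that the walk never exceeds $S_{l+m}$ after time $l+m$. This has a fixed positive probability. The two walks together give (a).

Include $1,\dots,l+m$ in $\mathcal J$. Set $w_j=1$ for $j\le l$, and $w_{l+j}=e^{-N(\psi_0-\psi_+(t_j))}$. Define the negative indices likewise. Since $c_0l\gg N^{3/5}$, property (b) holds. Also $e^{S_j}\ge w_je^{-o(N)}$ uniformly on $\mathcal J$, and

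$$\sum_{j\in\mathcal J}(h+\log w_j)=N^2I+o(N^2).\tag{5.11}$$

Let $f_\pm$ be the step densities. By (K) and Hölder's inequality, $\mathbb Ef_\pm(S_{\pm1})^t<\infty$ for some $t>0$. Consider the product of the densities evaluated at the $|\mathcal J|$ steps. By Markov's inequality, for large $C$ it exceeds $e^{CN}$ with probability at most $\mathbb P(E)/2$. Remove this event from $E$.

On the remaining set, the density of $(e^{S_j})_{j\in\mathcal J}$ is at most $e^{o(N^2)}/\prod_jw_j$. Multiplying by the volume of the box and using (5.11) gives (c). $\square$

Fix $\eta>0$ and take $N=\lceil\sqrt{(1+\eta)\sigma\log n/I}\rceil$. The part of $E$ covered by any $n$ boxes as in (c) has probability at most $n^{-\eta+o(1)}$. By (a), the uncovered part has probability at least $\mathbb P(E)/2$.

**Case $\sigma=1$.** Use (5.2), with $\mathcal C$ the set of all shifts of the atoms of $\mu$. Then $\mu(H)=0$. Fix $z\ge2$. On $E$, a sequence within distance $e^{-h}$ of $e^S$ has its unique largest coordinate at $0$. So at most one shift of each atom can lie within distance $ze^{-h}$ of $ze^S$, and that shift does not depend on $S$. These shifts determine at most $n$ boxes. By (5.9),

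$$\nu^*(H)\ge\tfrac12\mathbb P(E)\int_2^\infty(1\wedge ze^{-h})\,\alpha z^{-\alpha-1}dz\ge c\,\mathbb P(E)e^{-\gamma h}\ge e^{-2NI-o(N)}.$$

**Case $\sigma=2$, $\alpha\ge1$.** Write $|v|_w^2=\sum_{j\in\mathcal J}v_j^2/w_j$. For $y\in\mathcal Y=\prod_{j\in\mathcal J}[0,w_j]$ define the linear form

$$\Phi_y(x)=(1-N^{-2}|y|_w^2)\,x_0+2N^{-2}\sum_{j\in\mathcal J}y_jx_j/w_j.$$

Its coefficients lie in $[0,1]$. If $x_0=1$, then $\Phi_y(x)=1+N^{-2}(|x|_w^2-|x-y|_w^2)$.

For finite $\mathcal S\subset\mathcal Y$, let $K_{\mathcal S}(x)$ be the supremum of $(\Phi_y)_+$ over $y\in\mathcal S$ and all shifts of $x$. Form a filter $a$ from the coefficient strings of these forms, separated by long runs of zeros. Then $K_a=K_{\mathcal S}$ on sequences whose support is shorter than the runs. Let the runs grow. By the Lipschitz property and dominated convergence,

$$|\mu(K_{\mathcal S}>1)-\nu^*(K_{\mathcal S}>1)|\le\|\mu-\nu^*\|_{\mathcal H_2}.\tag{5.12}$$

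Choose $\mathcal S$ so that every point of $\mathcal Y$ is within squared $|\cdot|_w$-distance $e^{-h}/2$ of it. Keep one maximizing form for each atom of $\mu$. This gives a nonempty $\mathcal S'\subset\mathcal S$ of size at most $n$ such that $K_{\mathcal S'}=K_{\mathcal S}$ at all atoms.

On $E$, every $\Phi_y(e^S)$ equals $1+O(1/N)$, while nontrivial shifts of $e^S$ give at most $e^{-c_0}+O(1/N)$. Outside the boxes centred at the points of $\mathcal S'$, we have $|e^S-y|_w^2>e^{-h}$ for all $y\in\mathcal S'$. On that part of $E$, therefore, $K_{\mathcal S}(e^S)-K_{\mathcal S'}(e^S)\ge N^{-2}e^{-h}/2$. Applying (5.12) to both sets, with $\gamma=1$,

$$2\|\mu-\nu^*\|_{\mathcal H_2}\ge\vartheta\,\mathbb E\big[K_{\mathcal S}(Q)^\alpha-K_{\mathcal S'}(Q)^\alpha\big]\ge cN^{-2}e^{-h}\,\mathbb P(E)\ge e^{-2NI-o(N)}.$$

In both cases, let $\eta\downarrow0$. $\square$

### 5.6 Proof of Theorem 3.3(ii)

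By Lemma 5.8 below, (5.8) applies. In view of part (i), it is enough to prove that $\omega(T)\le e^{-(2-o(1))\sqrt{IT}}$. For $0<\gamma'<\gamma$, the inequality $1\wedge t\le t^{\gamma'}$ gives $\omega(T)\le C_{\gamma'}\mathbb E\epsilon_T(Q)^{\gamma'}$. By Jensen's inequality, it suffices to show that

$$\mathbb E\epsilon_T(Q)^\gamma\le e^{-(2-o(1))\sqrt{IT}}.\tag{5.13}$$

Put $\bar S_j=\sup_{i\ge j}S_i$. We claim that for every fixed integer $q\ge1$ and all $0\le l\le m$,

$$\mathbb E\Big[\exp\Big(\frac\gamma m\sum_{j=1}^l\bar S_j\Big);\bar S_1<0\Big]\le C_qm^q\exp\Big\{-\frac m\gamma\int_0^{\gamma l/m}\psi_+(s)\,ds+\frac{Cm}q\Big\},\tag{5.14}$$

where $C$ does not depend on $q$.

Set $b=\lceil m/q\rceil$, $\eta=\gamma b/m$ and $p=\lfloor l/b\rfloor-1$. The claim is trivial if $p\le0$. Otherwise, let $s_*$ maximize $\psi_+$, and put $s_i=s_*\wedge(p-i+1)\eta$ for $1\le i\le p+1$.

There are times $j_1\le\dots\le j_p$ with $j_i\ge ib$ and $\bar S_{ib}=S_{j_i}$. Put $j_0=0$. On the event in (5.14), $\bar S$ is negative and non-increasing. Since $0\le s_i-s_{i+1}\le\eta$,

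$$\frac\gamma m\sum_{j=1}^l\bar S_j\le\eta\sum_{i=1}^pS_{j_i}\le\sum_{i=1}^p(s_i-s_{i+1})S_{j_i}=\sum_{i=1}^ps_i(S_{j_i}-S_{j_{i-1}}).$$

For fixed times $j_i$, the exponential of the right side has expectation

$$\exp\Big\{-\sum_{i=1}^pj_i\big(\psi_+(s_i)-\psi_+(s_{i+1})\big)\Big\}\le\exp\Big\{-b\sum_{i=1}^p\psi_+(s_i)-(j_p-pb)\psi_+(s_p)\Big\},$$

because $\psi_+$ increases on $[0,s_*]$. As $\psi_+(s_p)\ge\psi_+(s_*\wedge\gamma/q)>0$, summing over the times costs a factor of at most $C_qm^q$. Finally,

$$b\sum_{i=1}^p\psi_+(s_i)\ge\frac m\gamma\int_0^{p\eta}\psi_+(s)\,ds,\qquad p\eta\ge\gamma l/m-2\eta.$$

This proves (5.14). The same bound holds for the backward walk.

The $m$ largest values of the envelope of $Q$ can be taken on an interval $[-l_-,l_+]$ with $l_-+l_+=m-1$. The two corresponding integrals in (5.14) add up to at least $I-C/m$. By (5.6), (5.9) and independence,

$$\mathbb E\epsilon_T(Q)^\gamma\le C_q\sum_{m\ge1}m^{2q+1}\exp\Big\{-\frac{\gamma T}m-\frac m\gamma\Big(I-\frac Cq\Big)\Big\}.$$

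For large fixed $q$, the sum is $\exp\{-(2+o(1))\sqrt{(I-C/q)T}\}$. Letting $q\to\infty$ proves (5.13). $\square$

### 5.7 Auxiliary result

**Lemma 5.8.** *If (K) holds and $X$ is geometrically $\beta$-mixing, then $X\in\mathcal P(\alpha,\lambda,\rho,L)$ for some $\lambda,\rho,L$.*

*Proof.* Condition (M) is assumed. Condition (E) follows from $\mathbb P(Y_j>1)=\mathbb E[1\wedge e^{\alpha S_j}]\le e^{-|j|\psi(\alpha/2)}$. It remains to check (R).

*The marginal tail.* We first show that, for some $c_X,\delta_1>0$,

$$\mathbb P(X_0>u)=c_Xu^{-\alpha}(1+O(u^{-\delta_1})).\tag{5.15}$$

Estimates of this kind go back to Goldie [G]. We include an argument under (K). For $0<\Re s<\alpha$,

$$(1-\mathbb EA^s)\,\mathbb EX_0^s=\mathbb E\big[(A_1X_0+B_1)^s-(A_1X_0)^s\big].$$

By the moment assumptions, the right side is analytic and $O(|s|)$ in a strip around $\Re s=\alpha$. It is positive at $\alpha$. Since $\log A$ has a density, $1-\mathbb EA^s$ tends to $1$ at infinity in this strip. In a narrower strip its only zero is a simple one at $\alpha$.

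Shift the contour across $\alpha$ in

$$\tfrac16\mathbb E(\log X_0-t)_+^3=\frac1{2\pi i}\int e^{-st}s^{-4}\,\mathbb EX_0^s\,ds.$$

This gives $c'e^{-\alpha t}(1+O(e^{-4\delta_1t}))$ for some $c',\delta_1>0$. The third derivative of the left side is the monotone function $-\mathbb P(\log X_0>t)$. Third differences with step $e^{-\delta_1t}$ now yield (5.15).

*Blocks.* Let $f$ be as in (R). Write $f(x)=\sum_{j=1}^rD_j(x_{j,r})$, where

$$D_j(x_{j,r})=f(0,\dots,0,x_j,\dots,x_r)-f(0,\dots,0,x_{j+1},\dots,x_r).$$

Each $D_j$ is $2$-Lipschitz, and $|D_j|\le(2\wedge|x_j|)1\{x^*>1\}$. Let $u^{-1}\le\eta<1$. The set $\{x_j\le\eta\}$ contributes at most $Cr\eta$ to both $u^\alpha\mathbb ED_j(X_{j,r}/u)$ and $\nu_r(D_j)$.

On $\{X_j>\eta u\}$, write $X_{j+i}=X_j\Pi_i+V_i$ with $\Pi_i=A_{j+1}\cdots A_{j+i}$. The pair $(\Pi,V)$ is independent of $X_j$, and $0\le V_i\le X_{j+i}$. Hence $\mathbb P(\max_{i<r}V_i>\sqrt u)\le Cru^{-\alpha/2}$. Dropping $V$ changes the normalized expectation by at most $Cr\eta^{-\alpha}u^{-\gamma/2}$.

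It remains to compare the integrals of $g(z)=\mathbb ED_j(z\Pi)$ over $(\eta,\infty)$ against $u^\alpha\mathbb P(X_0/u\in dz)$ and against $c_X\alpha z^{-\alpha-1}dz$. The second integral is $c_X\nu_r(D_j;x_j>\eta)$.

We have $|g|\le2$ and $|g(z)-g(z')|\le C|z-z'|^{\gamma/2}$, because $\sum_i\mathbb E\Pi_i^{\gamma/2}<\infty$. Approximate $g$ on $(\eta,1/\eta]$ by a step function of mesh $\eta^b$, where $b=4\alpha/\gamma$. By (5.15), the two integrals differ by at most

$$C\eta^\alpha+C\eta^{-b-1-\alpha-\delta_1}u^{-\delta_1}.$$

Take $\eta$ to be a sufficiently small negative power of $u$, and sum over $j$. The total error is at most $Cr^2u^{-\rho}$ for some $\rho>0$. $\square$
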